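# SHARP MINIMAX CONSTANTS IN ONLINE DERIVATIVE ESTIMATION UNDER KNOWN SMOOTHNESS AND VARIANCE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive finite-difference schemes estimate a derivative from noisy simulation at the optimal rate even when the budget is unknown. We determine the best constant in front of this rate, for univariate functions with a known smoothness bound of any integer order $k\ge2$ and noise with a known variance bound. One extremal problem gives the exact asymptotic minimax constant for three criteria: mean square error among linear procedures, high-confidence error among all procedures, and mean square error at a worst-case stopping time among all procedures. Under the first two criteria, the online constant is strictly larger than the offline one. Under the third, an iterated logarithm is unavoidable. For a bound on the Taylor remainder, the extra budget needed online is about 8.9% in the central setting and 9.7% in the forward setting, against 12.5% and 18.5% for the best tuned standard recursions.

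## 1 INTRODUCTION

Suppose a simulation run at input $x$ returns an output $Y(x)$ with unknown mean $f(x)$, and the goal is to estimate $\theta=f'(0)$. If the number of runs $n$ is fixed in advance, one can average difference quotients at a perturbation size tuned to $n$. The mean square error (MSE) is then of order $n^{-2/3}$ for central differences and $n^{-1/2}$ for forward differences (Zazanis and Suri 1993). Under a bound on the Taylor remainder, tuned central differences are minimax among linear estimators (Lam, Li, and Zhang 2021).

When $n$ is unknown, Duplay, Lam, and Zhang (2018) use the recursion

$$\theta_{j+1}=(1-c/j)\theta_j+(c/j)Z_j,\tag{1}$$

where $Z_j$ is a difference quotient whose perturbation decays as a power of $j$. The case $c=1$ goes back to Glynn and Whitt (1992). The main theorem of Duplay et al. states that (1) retains both rates. Lam, Zhang, and Zhang (2023) computed the constants. At its best tuning, the MSE of (1) exceeds the offline MSE by a factor $(9/8)^{2/3}$ for central differences and $(32/27)^{1/2}$ for forward differences.

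These results do not tell us whether the loss comes from the form of (1) or from the unknown budget itself. They also concern deterministic $n$, whereas an interruption may depend on the outputs.

We address both issues in the worst case over a smoothness class of order $k\ge2$, with known smoothness and variance bounds normalized to one. Put $\beta=(k-1)/(2k)$. We define constants $J$ and $J_0$ by two extremal problems and prove the following.

1. The best asymptotic MSE of a linear online procedure is $k^{-1}((k-1)/(Jn))^{2\beta}$ (Theorem 1).
2. Among all online procedures, including nonlinear ones with adaptive sampling, the best error at confidence $1-\eta$ is asymptotic to $(2\log(1/\eta)/(Jn))^\beta$, as $n\to\infty$ and then $\eta\to0$ (Theorem 2).
3. Among all online procedures, the best squared error at a worst-case large stopping time $\tau$ has the scale $(2\log\log\tau/(J\tau))^{2\beta}$, with leading constant exactly one (Theorem 3).
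4. Offline, the first two statements hold with $J_0$ in place of $J$, and $J<J_0$ always (Theorem 4). An unknown budget thus costs a factor $J_0/J>1$ in runs.

For the central and forward settings under a Taylor remainder bound, Theorem 5 identifies $J$ and gives an explicit procedure that attains the first constant.

Several of our tools are classical. The link between linear minimax estimation and extremal problems is developed by Donoho (1994), and the link between sharp derivative inequalities and differentiation formulas by Stechkin (1967). Soft-thresholded weights for Taylor classes come from Sacks and Ylvisaker (1978), and higher-order differences from Fabian (1967). We handle heavy tails with the influence function of Catoni (2012), which Wang and Ramdas (2023) applied over geometric epochs to obtain time-uniform bounds for a mean. Our stopping criterion follows Kirichenko and Grünwald (2020), who obtain iterated-logarithm rates in parametric models; see also Farrell (1964). Hall and Patil (1994) and Kong and Xia (2019) study the efficiency of online kernel smoothers. There the loss comes from restricting the update, while here it persists even if all outputs are stored. What is new here is the extremal problem for $J$ and the matching bounds built on it.

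We take the worst case over $f$ before letting $n$ grow. The weighted estimators of Lam, Zhang, and Zhang (2023) and the pilot calibration of Li, Lam, and Peng (2026) improve constants when $f$ is held fixed as $n$ grows, which is a different criterion. We do not determine the minimax MSE at deterministic $n$ among nonlinear procedures. We also do not treat multivariate inputs or common random numbers.

Section 2 describes the procedures, Section 3 proves the guarantees, and Section 4 evaluates the constants.

## 2 PROCEDURE

Runs can be made on $D=\mathbb R$ or on $D=[0,\infty)$. Fix an integer $k\ge2$ and let $\alpha=1/(2k)$. The *central setting* is $k=3$, $D=\mathbb R$. The *forward setting* is $k=2$, $D=[0,\infty)$. Throughout, $n$ counts single runs.

We measure the smoothness of a continuous $f$ on $D$ by either of the seminorms

$$\|f\|=\sup_{x\ne0}\frac{|f(x)-P_f(x)|}{|x|^k}\quad\text{(Taylor)},\qquad \|f\|=\frac{\operatorname{Lip}(f^{(k-1)})}{k!}\quad\text{(Lipschitz)}.$$

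Here $P_f$ is the polynomial of degree less than $k$ with $f-P_f=O(|x|^k)$ at $0$. Let $\mathcal V$ be the space on which the chosen seminorm is finite. In both cases $|f-P_f|\le\|f\||x|^k$. Define

$$Ag(u)=\int_0^1g(us^{-\alpha})\,ds,\qquad Q(f)=\sup_{u\in D}A(f^2)(u),\qquad Q_0(f)=\sup_{u\in D}f(u)^2,$$

$$J=\inf\{Q(f):\|f\|\le1,\ f'(0)=1\},\qquad J_0=\inf\{Q_0(f):\|f\|\le1,\ f'(0)=1\}.\tag{2}$$

The operator $A$ averages over past sampling points: if run $j$ is made at a point proportional to $j^{-\alpha}$ and run $n$ is at $u$, then run $sn$ is at $us^{-\alpha}$.

For $\epsilon>0$, an *$\epsilon$-stencil* consists of a number $\gamma\in[1/(1+\epsilon),1)$, a finite set $U\subset D$ with positive probabilities $\mu_u$, an integer $R$, and weights $w_{u,r}$ for $u\in U$ and $0\le r\le R$. With $p_r=(1-\gamma)\gamma^r$, we require

$$\Big|f'(0)-\sum_{u,r}w_{u,r}f(u\gamma^{-\alpha r})\Big|\le\frac{1+\epsilon}{k}\|f\|\quad\text{for all }f\in\mathcal V,\tag{3}$$

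$$\sum_{u,r}\frac{w_{u,r}^2}{\mu_up_r}\le\frac{(1+\epsilon)^2(1-1/k)^2}{J}.\tag{4}$$

Lemma 2 shows by duality that such stencils exist. The following algorithm moves a stencil toward the origin in stages.

**Algorithm 1** Sliding-stencil estimation of $f'(0)$.

1. **Inputs:** an $\epsilon$-stencil, a first stage $l_0\ge2$, and a nondecreasing sequence $z_l>0$ with $z_{l+1}/z_l\to1$.
2. **Initialize:** $l\leftarrow l_0$, with current estimate $0$.
3. **Repeat** until interrupted:
   - Set $h_l=\gamma^{\alpha l}$ and $n_l=z_l^2\gamma^{-l}/J$.
   - For each $u\in U$, generate a batch $\mathcal B_{u,l}$ of $M_{u,l}=\lceil\mu_u(1-\gamma)n_l\rceil$ outputs at $uh_l$.
   - If $l\ge l_0+R$, replace the current estimate by $\hat\theta_l$ from (5) or (6).
   - Set $l\leftarrow l+1$.
4. **Output:** the current estimate.

The *linear version* uses the batch means $\bar Y_{u,l}$:

$$\hat\theta_l=h_l^{-1}\sum_{u,r}w_{u,r}\bar Y_{u,l-r}.\tag{5}$$

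The *robust version* precedes each batch with three pilot groups of $\lceil M_{u,l}^{1/2}\rceil$ runs at the same point. Let $\hat y_{u,l}$ be the median of the three group means, and put

$$\psi(y)=\operatorname{sgn}(y)\log(1+|y|+y^2/2),\qquad v_l^2=h_l^{-2}\sum_{u,r}\frac{w_{u,r}^2}{M_{u,l-r}},\qquad\kappa_l=\frac{z_l}{v_l}.$$

The estimate is

$$\hat\theta_l=\sum_{u,r}\Bigg[\frac{w_{u,r}}{h_l}\hat y_{u,l-r}+\frac1{\kappa_l}\sum_{Y\in\mathcal B_{u,l-r}}\psi\Big(\frac{\kappa_lw_{u,r}}{h_lM_{u,l-r}}(Y-\hat y_{u,l-r})\Big)\Bigg].\tag{6}$$

In both versions, each batch output can be added to $R+1$ running sums and then discarded, so the number of stored quantities does not grow with $n$.

## 3 THEORETICAL GUARANTEES AND ANALYSIS

We work under two assumptions, with $B$ and $\sigma$ known.

**Assumption 1** $\|f\|\le B$.

**Assumption 2** Given the past, a run at $x$ has a law that depends only on $x$, with mean $f(x)$ and variance at most $\sigma^2$.

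By rescaling inputs and outputs we take $B=\sigma=1$. For general values, every error below is multiplied by $B^{1/k}\sigma^{1-1/k}$. We write $\sup_{\mathcal M}$ for the supremum over models satisfying both assumptions. Theorems 1–4 hold for every $k\ge2$, both domains, and both seminorms.

An *online procedure* chooses each point $X_n\in D$ from a random seed and the earlier outputs. It then reports $\theta_n$, a function of the seed and $Y_1,\dots,Y_n$. It is *linear* if $\theta_n=\sum_{j\le n}w_{n,j}Y_j$, with points and weights that depend only on the seed. An *offline procedure* may use a different sampling rule for each $n$.

### 3.1 The Extremal Problem

**Lemma 1** Suppose $\|f_m\|\to L$ and the polynomials $P_{f_m}$ have bounded coefficients. Along a subsequence, there is $f\in\mathcal V$ with $\|f\|\le L$, $f'(0)=\lim f_m'(0)$, and $|f(x)|\le\liminf|f_m(x_m)|$ whenever $x_m\to x$. Both infima in (2) are attained, and $0<J\le J_0<\infty$.

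*Proof.* In the Lipschitz case, apply the Arzelà–Ascoli theorem. In the Taylor case, pass to a limit $P$ of $P_{f_m}$ and take $f=\operatorname{sgn}(P)(|P|-L|x|^k)_+$.

Rescaling a smooth compactly supported function shows that $J_0<\infty$, and $Q\le Q_0$ gives $J\le J_0$. Along a minimizing sequence for either problem, $\int_{1/2}^1f_m(s^{-\alpha})^2ds$ is bounded, and hence so is $P_{f_m}$. The first assertion and Fatou's lemma give a minimizer. Finally, $Q(f)=0$ forces $f\equiv0$, so $J>0$. □

Rescaling $f$ to $cf(\cdot/h)$ in (2), and then using the weighted arithmetic-geometric mean inequality, gives

$$|f'(0)|\le\|f\|^{1/k}\Big(\frac{Q(f)}J\Big)^\beta\le\frac{\|f\|}k+\Big(1-\frac1k\Big)\sqrt{\frac{Q(f)}J}\tag{7}$$

whenever $Q(f)<\infty$. The same holds with $Q_0$ and $J_0$.

**Lemma 2** An $\epsilon$-stencil exists for every $\epsilon>0$. There is also an offline stencil, satisfying (3) and (4) with $R=0$, $p_0=1$, and $J_0$ in place of $J$.

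*Proof.* For an integer $m$, take $\gamma=e^{-1/m}$, $R=m^2$ and $U=D\cap\{j/m:|j|\le m^2\}$. Let $\bar s$ be the smallest power of $\gamma$ that is at least $s$, and set

$$Q_m(f)=\max_{u\in U}\sum_rp_rf(u\gamma^{-\alpha r})^2=\max_{u\in U}\int_{\gamma^{R+1}}^1f(u\bar s^{-\alpha})^2ds.$$

We claim that for large $m$ and all $f\in\mathcal V$,

$$|f'(0)|\le(1+\epsilon)\Big[\|f\|/k+(1-1/k)\sqrt{Q_m(f)/J}\Big].\tag{8}$$

Otherwise, along a subsequence, there are $f_m$ with $f_m'(0)=1$ for which the bracket is below $1/(1+\epsilon)$. We may assume that $\|f_m\|\to L$ and $Q_m(f_m)\to q$. Taking $u=1$ shows that $\int_{1/2}^1P_{f_m}(\bar s^{-\alpha})^2ds$ is bounded. These quadratic forms converge to a positive definite form on polynomials of degree less than $k$, so $P_{f_m}$ is bounded. Let $f$ be the limit from Lemma 1. Approximating any $u\in D$ by grid points and applying Fatou's lemma gives $Q(f)\le q$. This contradicts (7), and proves (8).

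On pairs $(f,y)\in\mathcal V\times\mathbb R^{U\times\{0,\dots,R\}}$, consider the seminorm

$$(1+\epsilon)\Big[\|f\|/k+(1-1/k)J^{-1/2}\max_u\Big(\sum_rp_ry_{u,r}^2\Big)^{1/2}\Big].$$

By (8), it dominates $f'(0)$ on the subspace where $y_{u,r}=f(u\gamma^{-\alpha r})$. The Hahn–Banach theorem gives a dominated extension $\ell(f)+\sum w_{u,r}y_{u,r}$. Setting $y=0$ bounds $\ell$ and yields (3). Setting $f=0$ yields

$$\sum_u\nu_u\le(1+\epsilon)(1-1/k)J^{-1/2},\qquad\text{where }\nu_u=\Big(\sum_rw_{u,r}^2/p_r\Big)^{1/2}.$$

Discard the points with $\nu_u=0$ and take $\mu_u\propto\nu_u$ to obtain (4).

For the offline stencil, repeat the argument with $Q_m(f)=\max_Uf^2$. The values at $0,\dots,k-1$ now bound $P_{f_m}$. □

The next lemma supplies smooth functions for the lower bounds.

**Lemma 3** For every $J'>J$ there is a compactly supported $C^\infty$ function $\phi$ on $D$, equal to $P_\phi$ near $0$, with $\|\phi\|<1$, $\phi'(0)=1$ and $Q(\phi)<J'$.

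*Proof.* By rescaling, it suffices to find functions of this type with $\phi'(0)\to1$, $\limsup\|\phi\|\le1$ and $\limsup Q(\phi)\le J$. Note that $\sqrt Q$ is subadditive, monotone in $|f|$, and bounded by the supremum norm. Let $f$ attain $J$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

In the Taylor case, replace $f$ by $\operatorname{sgn}(P_f)(|P_f|-|x|^k)_+$, which is a compactly supported minimizer. Take a smooth compactly supported $\tilde f$ with $|\tilde f-f|\le\delta^{k+1}$, and put

$$\phi=\chi(\cdot/\delta)P_f+(1-\chi(\cdot/\delta))\tilde f.$$

Then $\|\phi\|\le1+\delta$, and $\phi\to f$ uniformly as $\delta\to0$.

In the Lipschitz case, let $g_t(x)=t^{-k}f(tx)$. As $t\to\infty$, we have $\|g_t\|\le1$, $P_{g_t}\to0$ and $Q(g_t)\to0$. By Arzelà–Ascoli and Fatou, $g_t\to0$ in $C^{k-1}$ on bounded sets. Leibniz's rule then gives $\|f\chi(\cdot/t)\|=\|g_t\chi\|\le1+o(1)$. So, at arbitrarily small cost, we may assume that $f$ has compact support. Averaging its translates $f(\cdot+y)$ over small $y>0$ against a smooth density makes it $C^\infty$.

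Now let $G_\delta$ satisfy $G_\delta^{(k)}=f^{(k)}\chi(\cdot/\delta)$, with derivatives of orders $0,\dots,k-1$ vanishing at $0$. As $\delta\to0$, $G_\delta\to0$ in $C^{k-1}$ on bounded sets. The function $\phi=f-\chi G_\delta$ has zero $k$th derivative near $0$ and tends to $f$ uniformly. Moreover $\phi^{(k)}=(1-\chi(\cdot/\delta))f^{(k)}+o(1)$ uniformly, which bounds $\|\phi\|$. □

### 3.2 The Information Available Online

The lower bounds come from drawing the budget at random. Let $\|\phi\|\le1$, $\phi'(0)=1$ and $Q(\phi)<\infty$. For $\lambda>0$, define

$$\phi_t(x)=h^k\phi(x/h),\qquad h=(\lambda/t)^\alpha.$$

Then $\|\phi_t\|\le1$ and $\phi_t'(0)=(\lambda/t)^\beta$. For $1\le a<b$, let $T$ have density $1/(t\log(b/a))$ on $[a,b]$, and let $S$ be an independent uniform sign. Put

$$I=\lambda Q(\phi)\big(1+1/\log(b/a)\big).$$

**Lemma 4**

1. Every sequence $x_1,x_2,\ldots$ in $D$ satisfies $E\sum_{j\le T}\phi_T(x_j)^2\le I$.
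2. Fix an online procedure, its seed, its first $n_0\le a$ outputs, a function $g$, and a number $\vartheta$. Suppose that, given $(S,T)$ and the past, output $j$ is $N(g(X_j)+S\phi_T(X_j),1)$ for $n_0<j\le T$. Then
$$P\big(S(\theta_{\lfloor T\rfloor}-\vartheta)\le0\big)\ge\tfrac12e^{-I/2-\sqrt I}.$$

*Proof.* For $y>0$, the substitution $t=y/s$ gives

$$\int_y^\infty\phi_t(x)^2\frac{dt}t=\frac\lambda y\,A(\phi^2)\big(x(y/\lambda)^\alpha\big)\le\frac{\lambda Q(\phi)}y.$$

Apply this to $x_j$ with $y=\max(j,a)$. Since $\sum_{j\le b}1/\max(j,a)\le1+\log(b/a)$, part 1 follows.

For part 2, let $E_0$ refer to outputs with mean $g$. Under this law the sampling points are independent of $(S,T)$. The likelihood ratio up to time $T$ is $e^{SZ-V/2}$, where

$$Z=\sum_{n_0<j\le T}\phi_T(X_j)(Y_j-g(X_j)),\qquad V=\sum_{n_0<j\le T}\phi_T(X_j)^2.$$

Part 1 gives $E_0Z^2=E_0V\le I$. For every $T$ and every trajectory, the event occurs for at least one of the two signs. Its probability is therefore at least $\frac12E_0e^{-|Z|-V/2}$. Jensen's inequality and $E_0|Z|\le\sqrt I$ complete the proof. □

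For an offline procedure with budget $n$, the same conclusions hold with $T\equiv n$ and $I=\lambda Q_0(\phi)$, because $\phi_n^2\le\lambda Q_0(\phi)/n$.

### 3.3 Sharp Constants

**Theorem 1** (MSE of linear procedures)
Under Assumptions 1 and 2,

$$\inf_{\text{linear online}}\ \limsup_{n\to\infty}\ n^{2\beta}\sup_{\mathcal M}E(\theta_n-\theta)^2=\frac1k\Big(\frac{k-1}J\Big)^{2\beta}.$$

The linear version of Algorithm 1 with $z_l^2=k-1$ is within a factor $(1+\epsilon)^3$ of this value. For linear offline procedures, the identity holds with $J_0$ in place of $J$.

*Proof.* We first record estimates valid for any admissible sequence $z_l$. Put

$$d_l=h_l^{k-1}=\big(z_l^2/(Jn_l)\big)^\beta,\qquad\bar\theta_l=h_l^{-1}\sum_{u,r}w_{u,r}f(uh_{l-r}).$$

Apply (3) to $f(h_l\,\cdot)$, and use (4) together with $M_{u,l-r}\sim\mu_up_rn_l$. This gives

$$|\bar\theta_l-\theta|\le(1+\epsilon)d_l/k,\qquad z_lv_l\le(1+\epsilon+o(1))(1-1/k)d_l.\tag{9}$$

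The ratio $n_{l-r}/n_l$ is at most $\gamma^r$ and tends to $\gamma^r$. Hence the stages up to $l$ use $(1+o(1))n_l$ runs, with or without pilots. If $\hat\theta_l$ is the current estimate at time $n$, then

$$(1+o(1))n_l\le n\le(1+\epsilon+o(1))n_l.\tag{10}$$

None of these $o(1)$ terms depends on the model.

The estimator (5) has mean $\bar\theta_l$ and variance at most $v_l^2$. With $z_l^2=k-1$, (9) bounds its MSE by $(1+\epsilon+o(1))^2d_l^2/k$. Since $2\beta<1$, (10) gives the upper bound.

For the lower bound, take $f=\phi_t$, standard normal noise, and $n=\lfloor t\rfloor$. Given the seed, the Cauchy–Schwarz inequality bounds the MSE of a linear procedure:

$$\Big(\sum_{j\le n}w_{n,j}\phi_t(X_j)-\phi_t'(0)\Big)^2+\sum_{j\le n}w_{n,j}^2\ \ge\ \frac{(\lambda/t)^{2\beta}}{1+\sum_{j\le n}\phi_t(X_j)^2}.$$

Multiply by $t^{2\beta}$ and average over the seed and $t=T$. By Jensen's inequality and Lemma 4, the result is at least $\lambda^{2\beta}/(1+I)$. Take $\lambda=(k-1)/J$, let $b=a^2\to\infty$, and then let $Q(\phi)\to J$ using Lemma 3.

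Offline, use a single stage of the offline stencil. Allocate $(1-o(1))\mu_un$ runs to the point $uh$, where $h=(z^2/(J_0n))^\alpha$. Then (9) holds with $J_0$. For the lower bound, take $T\equiv n$ and a minimizer $\phi$ for $J_0$. □

We now drop linearity. Let $q_n(\eta)$ be the infimum of all $q$ with $\sup_{\mathcal M}P(|\theta_n-\theta|>q)\le\eta$.

**Theorem 2** (High-confidence error of arbitrary procedures)
Under Assumptions 1 and 2, as $\eta\to0$,

$$\inf_{\text{online}}\ \limsup_{n\to\infty}\ n^\beta q_n(\eta)=(1+o(1))\Big(\frac{2\log(1/\eta)}J\Big)^\beta.$$

For offline procedures, the same holds with $J_0$ in place of $J$.

*Proof.* Consider the robust version. Suppose a pilot group has size $m$, and let $\pi(y)$ be the probability that its mean errs by more than $y$. Then $y^2\pi(y)\le1/m$ and $\int_0^\infty2y\pi(y)\,dy\le1/m$. The median of three errs by more than $y$ with probability at most $3\pi(y)^2$. Its error therefore has fourth moment at most $12\int_0^\infty y^3\pi(y)^2dy\le6/m^2$. So the largest absolute pilot error $e_l$ entering (6) satisfies $Ee_l^4=O(1/n_l)$, uniformly over models.

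Since $(1+y+y^2/2)(1-y+y^2/2)\ge1$, we have $e^{\pm\psi(y)}\le1\pm y+y^2/2$. Thus, for a batch output $Y$ at $x$ with pilot $\hat y$, and any $\xi\in\mathbb R$,

$$E\big[e^{\pm\psi(\xi(Y-\hat y))}\mid\text{pilots}\big]\le\exp\big(\pm\xi(f(x)-\hat y)+\xi^2(1+e_l^2)/2\big).$$

Multiplying over the independent outputs in (6) gives

$$E\big[e^{\pm\kappa_l(\hat\theta_l-\bar\theta_l)}\mid\text{pilots}\big]\le e^{z_l^2(1+e_l^2)/2}.$$

Define $\zeta_l=\big(|\hat\theta_l-\bar\theta_l|/(z_lv_l)-1-e_l^2/2\big)_+$. Markov's inequality and (9) yield, for $y\ge0$,

$$P(\zeta_l>y)\le2e^{-z_l^2/2-z_l^2y},\qquad|\hat\theta_l-\theta|\le(1+\epsilon+o(1))\,d_l\,(1+e_l^2/2+\zeta_l).\tag{11}$$

Take $z_l^2=2\log(4/\eta)$. Then $P(\zeta_l>0)\le\eta/2$, and $P(e_l^2>\epsilon)\to0$ uniformly. The upper bound follows from (10) by letting $\epsilon\to0$.

For the lower bound, fix $J'>J$, take $\phi$ from Lemma 3, and set $\lambda=2\log(1/\eta)/J'$. Fix $b/a$ so large that $I=2\rho\log(1/\eta)$ with $\rho<1$. For small $\eta$ we then have $\frac12e^{-I/2-\sqrt I}>\eta$. Apply Lemma 4 with $n_0=0$, $g=0$ and $\vartheta=0$, and average over the seed. For every $a$ there are $t\ge a$ and a sign such that, under $f=\pm\phi_t$,

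$$P\big(|\theta_{\lfloor t\rfloor}-\theta|\ge(\lambda/t)^\beta\big)>\eta.$$

Hence $\limsup n^\beta q_n(\eta)\ge\lambda^\beta$. Let $\eta\to0$ and then $J'\downarrow J$. The offline case needs the same changes as in Theorem 1. □

The next result covers interruptions that depend on the outputs. Its supremum runs over finite stopping times, whose choice may depend on the model.

**Theorem 3** (MSE of arbitrary procedures under arbitrary interruption)
Under Assumptions 1 and 2,

$$\inf_{\text{online}}\ \lim_{m\to\infty}\ \sup_{\mathcal M}\ \sup_{\tau\ge m}\ E\Big[\Big(\frac{\tau}{2\log\log\tau}\Big)^{2\beta}(\theta_\tau-\theta)^2\Big]=J^{-2\beta}.$$

The robust version of Algorithm 1 with $z_l^2=2\log l$ is within a factor $(1+\epsilon)^3$ of this value, even with a supremum over all $n\ge m$ inside the expectation. The lower bound uses only $C^\infty$ functions, normal noise, and bounded stopping times.

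*Proof.* By (11), $E\zeta_l^2\le4e^{-z_l^2/2}/z_l^4=1/(l\log^2l)$. Therefore

$$E\sup_{l\ge L}(e_l^2/2+\zeta_l)^2\le\sum_{l\ge L}\big(Ee_l^4/2+2E\zeta_l^2\big)\to0\quad\text{as }L\to\infty,$$

uniformly over models. Since $\log\log n_l\sim\log l$, (10) and (11) give the upper bound.

For the lower bound we build one function that is difficult at many scales. Fix a procedure and $J'>J$, and take $\phi$ from Lemma 3. Let $i_0$ be large and $i_1=i_0^2$. All $o(1)$ terms below refer to $i_0\to\infty$. Set

$$a_i=(i!)^4,\qquad b_i=ia_i,\qquad\lambda_i=2\log i/J'.$$

For $i_0\le i\le i_1$, draw independent labels $(S_i,T_i)$ as in Section 3.2, with $T_i\in[a_i,b_i]$. Define

$$H_i=(\lambda_i/T_i)^\alpha,\qquad F_i(x)=\sum_{j=i_0}^iS_jH_j^k\phi(x/H_j),\qquad F_{i_0-1}=0,\qquad F=F_{i_1}.$$

Uniformly in $i$ and the labels, $H_{i+1}/H_i\le\big(i\lambda_{i+1}/((i+1)^4\lambda_i)\big)^\alpha=o(1)$.

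*Step 1: $F$ satisfies Assumption 1.* Let $\omega(y)=|\phi(y)-P_\phi(y)|/|y|^k$ in the Taylor case, and $\omega=|\phi^{(k)}|/k!$ in the Lipschitz case. Then $\|F\|\le\sup_x\sum_i\omega(x/H_i)$. There are $c,C>0$ such that $\omega$ vanishes on $|y|\le c$ and $\omega(y)\le\min(\|\phi\|,C/|y|)$. The first term with $|x|/H_i>c$ is at most $\|\phi\|<1$. The later terms are bounded by a geometric series with sum $o(1)$. Hence $\|F\|\le1$ for large $i_0$.

*Step 2: the finer scales can be switched on late.* In the true experiment, output $j$ is $N(F(X_j),1)$. In an auxiliary experiment, let it be $N(F_i(X_j),1)$ when $b_{i-1}<j\le b_i$, and $N(0,1)$ when $j\le b_{i_0-1}$. Given the labels, the chain rule bounds the Kullback–Leibler divergence between the two experiments, up to time $b_{i_1}$, by

$$\frac12\sum_{i=i_0-1}^{i_1-1}b_i\sup_x|F(x)-F_i(x)|^2\le C'\sum_{i\ge i_0-1}\frac{b_i\lambda_{i+1}}{a_{i+1}}\le C''\sum_{i\ge i_0-1}\frac{\log(i+1)}{i^3}=o(1).$$

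By Pinsker's inequality, their total variation distance is $o(1)$.

*Step 3: an error occurs at some scale.* Let

$$\mathcal E_i=\{S_i(\theta_{\lfloor T_i\rfloor}-F_{i-1}'(0))\le0\}.$$

In the auxiliary experiment, condition on the seed, the labels before $i$, and the first $b_{i-1}$ outputs. These determine all earlier events $\mathcal E_j$, and they are independent of $(S_i,T_i)$. So Lemma 4 applies with $g=F_{i-1}$, $\vartheta=F'_{i-1}(0)$ and $I=(2Q(\phi)/J'+o(1))\log i$. Since $Q(\phi)<J'$, the conditional probability of $\mathcal E_i$ is at least $1/i$ for large $i_0$. The probability that no $\mathcal E_i$ occurs is therefore at most

$$\prod_{i=i_0}^{i_1}(1-1/i)=(i_0-1)/i_1=o(1).$$

By Step 2, this probability is also $o(1)$ in the true experiment. Fix values of the labels for which it remains $o(1)$. The function $F$ is now deterministic.

*Step 4: stop at that scale.* Let $\tau$ be the first $\lfloor T_i\rfloor$ for which $\mathcal E_i$ occurs, and let $\tau=b_{i_1}$ if there is none. This is a bounded stopping time with $\tau\ge a_{i_0}$. On $\mathcal E_i$,

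$$|\theta_{\lfloor T_i\rfloor}-F'(0)|\ge H_i^{k-1}-\sum_{j>i}H_j^{k-1}=(1-o(1))\Big(\frac{2\log i}{J'T_i}\Big)^\beta.$$

Because $\log\log T_i\sim\log i$, the normalized risk at $\tau$ is at least $(1-o(1))(J')^{-2\beta}$. Let $i_0\to\infty$ and then $J'\downarrow J$. □

For large $l_0$, Algorithm 1 samples only in a prescribed neighborhood of $0$, so its guarantees need the assumptions only there. If $B$ or $\sigma$ is misspecified, the bounds on the bias and standard deviation of (5) change by constant factors. The linear version thus retains the rates of Duplay, Lam, and Zhang (2018) under their local assumptions.

### 3.4 The Online-Offline Gap

**Theorem 4** (Strictness of the gap)
For every $k\ge2$, both domains, and both seminorms, $J<J_0$.

*Proof.* Let $f$ attain $J_0$. We first find a constant $C$ and functions $f_t$, converging to $f$ locally uniformly as $t\to\infty$, such that

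$$\|f_t\|\le1,\qquad f_t'(0)\ge1-e^{-t},\qquad f_t^2\le J_0,\qquad f_t(x)^2\le J_0/4\ \text{ for }|x|\ge Ct.$$

In the Taylor case, choose $f$ compactly supported as in Lemma 3 and take $f_t=f$. In the Lipschitz case, take $f_t=f\chi_t$ with $\chi_t=1/(1+q)$ and $q(x)=e^{-t}\cosh(x/\Lambda)$. Since $|q^{(i)}|\le\Lambda^{-i}q$, differentiation gives $|\chi_t^{(i)}|\le C_i\Lambda^{-i}(1-\chi_t)$ for $i\ge1$. As $f$ and $f^{(k)}$ are bounded, so are the intermediate derivatives. For a large fixed $\Lambda$, Leibniz's rule yields

$$|f_t^{(k)}|/k!\le\chi_t+C'\Lambda^{-1}(1-\chi_t)\le1$$

almost everywhere. The other properties are immediate.

Put $\nu=t^{-2k-1}$ and $g=f_t-\nu f(0)$, so that

$$A(g^2)=A(f_t^2)-2\nu f(0)Af_t+\nu^2f(0)^2.$$

As $u\to0$ and $t\to\infty$, we have $Af_t(u)\to f(0)$ and $A(f_t^2)(u)\to f(0)^2$. Hence there is $u_0>0$ such that $A(g^2)(u)\le J_0(1-\nu)$ for $|u|\le u_0$ and large $t$. This is clear if $f(0)^2<J_0$. If $f(0)^2=J_0$, it follows from $f(0)Af_t(u)\ge3J_0/4$.

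For $|u|\ge u_0$, we have $|u|s^{-\alpha}\ge Ct$ whenever $s\le(u_0/(Ct))^{2k}$. For large $t$ this gives

$$A(g^2)(u)\le J_0\Big(1-\tfrac34\big(u_0/(Ct)\big)^{2k}+3\nu\Big)\le J_0(1-\nu).$$

Applying (7) to $g$, we conclude that $J\le J_0(1-t^{-2k-1})(1-e^{-t})^{-1/\beta}<J_0$ for large $t$. □

In the two classical settings the solution is explicit. For $y\ge0$, let $\varphi(y)=(y-c-y^k)_+$. In the central setting take $c=0$. In the forward setting take the solution $c\in(0,1/4)$ of $c^2=\max_uA(\varphi^2)(u)$. It exists and is unique because the right side is continuous and nonincreasing in $c$, positive at $0$, and zero at $1/4$. Let $u_*>0$ maximize $A(\varphi^2)$, and write

$$\langle g\rangle=Ag(u_*),\qquad h(n)=\big((k-1)/(Jn)\big)^\alpha,\qquad\delta_j=u_*h(j).$$

Form differences $\Delta_j$, for $j$ in an index set $\mathcal N$ of density $\mu$, as follows.

- *Central.* Let $\mathcal N$ be the even numbers, so $\mu=1/2$. Runs $j-1$ and $j$ give $\Delta_j=(Y(\delta_j)-Y(-\delta_j))/2$.
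- *Forward.* Let $\mu=c/(c+\langle\varphi\rangle)$ and $\mathcal N=\{\lceil i/\mu\rceil:i\ge1\}$. Run $j\in\mathcal N$ is made at $\delta_j$, and all other runs at $0$. Let $\Delta_j$ be $Y(\delta_j)$ minus the mean of all outputs at $0$ up to time $n$.

Once it is well defined, report

$$\theta_n=\frac{\sum_{j\in\mathcal N,\,j\le n}\varphi(\delta_j/h(n))\,\Delta_j}{\sum_{j\in\mathcal N,\,j\le n}\varphi(\delta_j/h(n))\,\delta_j}.\tag{12}$$

Unlike Algorithm 1, this estimator stores past outputs.

**Theorem 5** (Central and forward settings)
Take the Taylor seminorm. In both settings $J=\langle\varphi^2\rangle$, while $J_0=4/27$ in the central setting and $J_0=1/64$ in the forward setting. Under Assumptions 1 and 2, the estimator (12) attains the infimum in Theorem 1.

*Proof.* In the central setting, passing to the odd part of a feasible $f$ does not increase $\|f\|$, $Q$ or $Q_0$. An odd feasible $f$ satisfies $|f(y)|\ge\varphi(|y|)$, with equality for the odd extension of $\varphi$. This gives $J=\langle\varphi^2\rangle$ and $J_0=\max\varphi^2=4/27$.

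In the forward setting, write $P_f(y)=y-c'$. If $c'\ge c$, then $Q(f)\ge f(0)^2\ge c^2$. If $c'<c$, then $|f|\ge\varphi$, and again $Q(f)\ge c^2$.

Conversely, let $f=\operatorname{sgn}(y-c)(|y-c|-y^2)_+$. It satisfies $f^2\le c^2$ on $[0,c]$ and equals $\varphi$ on $[c,\infty)$. So $A(f^2)(u)\le c^2$ for $u\ge c$. For $u<c$, $A(f^2)(u)$ is a weighted average of $A(f^2)(c)$ and values of $f^2$ on $[u,c]$, so the same bound holds. Thus $J=c^2$. The same soft thresholding gives $J_0=\min_{c'}\max\{|c'|,(1/4-c')_+\}^2=1/64$.

Differentiating $A(\varphi^2)$ at $u_*$ gives $\langle y\varphi\rangle=k\langle y^k\varphi\rangle$. Combined with $J=\langle(y-c-y^k)\varphi\rangle$, this yields

$$(1-1/k)\langle y\varphi\rangle=J+c\langle\varphi\rangle.\tag{13}$$

Write $h=h(n)$. Since $\delta_j/h=u_*(j/n)^{-\alpha}$, the sums in (12) are Riemann sums. Uniformly over models, the absolute bias is at most

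$$(1+o(1))h^{k-1}\langle y^k\varphi\rangle/\langle y\varphi\rangle=(1+o(1))h^{k-1}/k.$$

The variance is at most $(1+o(1))W/(nh^2\langle y\varphi\rangle^2)$. Here $W=J$ in the central setting, and $W=J/\mu+\langle\varphi\rangle^2/(1-\mu)=(c+\langle\varphi\rangle)^2$ in the forward setting. In both cases $W=(J+c\langle\varphi\rangle)^2/J$. By (13), the variance bound equals $(1+o(1))(k-1)h^{2k-2}/k^2$. The MSE is therefore at most $(1+o(1))h^{2k-2}/k$, which is the value in Theorem 1. □

## 4 NUMERICAL STUDY

This section evaluates the constants of Theorem 5 from their defining equations. It reports no simulation experiments.

### 4.1 Optimal Parameters

We have $A(\varphi^2)(u)=2ku^{2k}\int_u^\infty\varphi(y)^2y^{-2k-1}dy$, so the maximizer satisfies $A(\varphi^2)(u)=\varphi(u)^2>0$. This equation has only one solution: $\log\varphi(e^x)$ is strictly concave where finite, which makes $A(\varphi^2)(u)/\varphi(u)^2$ strictly decreasing.

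In the central setting, $w=u_*^2\in(0,1)$ solves

$$1-8w+7w^2-6w^2\log w=0.$$

This gives $u_*\approx0.478$ and $J=w(1-w)^2\approx0.1360$.

In the forward setting, $\varphi(u_*)=c$ gives $c=u_*(1-u_*)/2$. With $y=1/2+\sqrt{1/4-c}$, the remaining equation is

$$\log y+\frac5{6y}-\frac1{12y^2}+\frac14=\log u_*+\frac7{6u_*}-\frac1{6u_*^2}.$$

This gives $u_*\approx0.394$, $c\approx0.1194$ and $\mu\approx0.508$.

### 4.2 Comparison with the Recursion

Table 1 compares (12) with the best tuning of (1), using the ratios of Lam, Zhang, and Zhang (2023). That tuning has nonnegative weights, so $f(x)=x^k$ is its worst case under either seminorm, and their ratios apply to our criterion.

Table 1: Asymptotic worst-case performance relative to the best linear offline procedure, under the Taylor seminorm.

| Setting | MSE ratio of (1) | MSE ratio of (12) | Extra runs for (1) | Extra runs for (12) |
|---|---|---|---|---|
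| Central | 1.082 | 1.059 | 12.5% | 8.9% |
| Forward | 1.089 | 1.047 | 18.5% | 9.7% |

The last column is $J_0/J-1$. By Theorem 1, no linear online procedure can lower it. By Theorem 2, it is also the exact extra budget for arbitrary procedures in the high-confidence limit.

Under the Lipschitz seminorm, $J_0$ is unchanged in both settings. In the central setting it is attained by $y-y^3$ on $|y|\le1/\sqrt3$, extended by repeated reflection at its extrema. In the forward setting it is attained by $y-1/8-y^2$ on $[0,1/2]$, continued as a constant. Since the Lipschitz class is smaller, $J$ can only increase. By Theorem 4, the extra budget for this class is therefore positive and at most the value in the last column.
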